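# Failed recall leads to aging and false memories in attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse attractor network that learns online holds a number of memories proportional to $K$, the number of synapses per neuron. Its capacity is set by an instability of old memories, after which the network is thought to jump to the most recent memory. We prove that for large $K$ and a generic cue it does something else. It first enters an aging phase, in which its activity is a superposition of many memories and none is retrieved. The overlap vectors at times $t$ and $t'$ then have correlation $2\sqrt{tt'}/(t+t')$. After a time of order $\sqrt{K/\log K}$ a random memory emerges, whose age is also of order $\sqrt{K/\log K}$. These results hold whether or not the activity is chaotic. For binary neurons throughout the retrieval phase, and for rate units with sufficiently fast forgetting, we find the exact recall time, identify the recalled memory, and show that its age is asymptotically exponential. This determines the sizes of the basins of attraction within the span of the patterns, at extensive load. The proofs rest on a mean field equation with error $O(\log K/K)$, which we establish for the finite network over the whole duration of the process.

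## I. Introduction

Attractor networks store memories as stable patterns of activity [1]. If synaptic traces decay, such a network can learn indefinitely, at the price of losing its oldest memories [2,3]. Pereira-Obilinovic, Aljadeff and Brunel [4] analyzed this situation in a sparse network of rate units. Their dynamic mean field theory (DMFT) predicts that retrieval states turn from fixed points into chaotic attractors as they get older. It also predicts that capacity is limited by an instability in the direction of newer memories.

That theory is local, since it tests one retrieval state against one competitor. It does not determine where the network goes when recall fails, how long this takes, or how cues are divided among the attractors. From a two-memory calculation and simulations with $K\approx28$, Ref. [4] describes a jump to the most recent memory. Later work on learning rules inferred from data draws the same picture [5]. Beyond the instability, however, order $K$ directions grow at once, and neighboring ones have rates that differ only by order $1/K$. No truncation to finitely many memories can follow their competition.

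Here we solve this competition for cues that are slightly blurred in a random direction. The unstable memories first grow together, and their sum acts as a Gaussian input that holds the network at marginal stability. Forgetting slowly concentrates this superposition on younger memories. A weak cubic term eventually amplifies one of them, long before the superposition has narrowed to the most recent one. The selected memory wins an extreme value contest between its share of the cue and its age.

We obtain this description without solving the chaotic dynamics. Chaos acts on the overlaps only through one bounded scalar, and most of our analysis holds for any time course of that scalar.

## II. Model

The network has $N$ neurons. The connections $c_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $K/N$, and $c_{ii}=0$. The patterns $\eta_i^\mu$ are independent uniform signs, indexed by their age $\mu=0,1,\dots$. As in [4],
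$$J_{ij}=\frac AK\sum_{\mu\ge0}w_\mu\eta_i^\mu\eta_j^\mu,\qquad w_\mu=e^{-\mu/\tau K},\tag{1}$$
with gain $A$ and forgetting time $\tau$. With $\phi=\tanh$ and independent Brownian motions $B_i$, rate units obey
$$dh_i=\Big(-h_i+\sum_jc_{ij}J_{ij}\phi(h_j)\Big)dt+\sigma\,dB_i,\qquad h_i(0)=\sum_\mu u_\mu(0)\eta_i^\mu .\tag{2}$$
We let $N,K\to\infty$ and treat three dynamics together.

- **(D) Deterministic rate units:** $\sigma=0$ and $K=O(\log N)$. This is the model of [4], at the sparsity of its main simulations.
- **(N) Weakly noisy rate units:** $K^{-1/4}\le\sigma=o(1)$ and $K\le N^{1/7}$.
- **(B) Binary units:** $K\le N^{1/7}$. The states $x_i=\pm1$ start as independent uniform signs. At the rings of its own unit-rate Poisson clock, $x_i$ is redrawn with mean $\phi(h_i)$, where $h_i(t)=e^{-t}\sum_\mu u_\mu(0)\eta_i^\mu+\sum_jc_{ij}J_{ij}x_j(t)$. This is a Glauber version of the model of [3].

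The cue is the memory of age $\nu=\lfloor sK\rfloor$, with $s>0$, blurred isotropically by the other patterns among the last $K$:
$$u_\nu(0)=a,\qquad u_\mu(0)=\varepsilon\xi_\mu/\sqrt K\quad(\mu\ne\nu).\tag{3}$$
The $\xi_\mu$ are independent standard Gaussians for $\mu<K$, $\mu\ne\nu$, and are zero otherwise. The constants $a\in[0,A]$ and $\varepsilon\in(0,1]$ are fixed, and $\varepsilon$ may be arbitrarily small.

The overlaps $m_\mu$ and the amplitudes $u_\mu$ are defined by
$$m_\mu=\frac1N\sum_i\eta_i^\mu\phi(h_i),\qquad \dot u_\mu=-u_\mu+Aw_\mu m_\mu .\tag{4}$$
Thus $u_\mu$ is a weighted overlap, averaged over one neuronal time constant. We write $\|u\|$ for the $\ell^2$ norm. The network *recalls* $\mu$ during a time interval if, throughout it, $|u_\mu|$ is bounded away from zero and $\sum_{\mu'\ne\mu}u_{\mu'}^2=o(1)$.

Let $Z$ be a standard Gaussian, $\chi(v)=\mathbb E\phi'(\sqrt vZ)$ and $g^2=A^2\tau/2$. The function $\chi$ decreases from $1$ to $0$, with $\chi'<0$. We assume
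$$A\chi(g^2)>1,\tag{5}$$
and define $v_*>g^2$ by $A\chi(v_*)=1$. Jensen's inequality for the density $\phi'/2$ gives
$$A\chi(g^2)\ge\frac{2}{\sqrt{\pi\tau}}\,e^{-\pi^2/(12A^2\tau)} .$$
So (5) holds for $\tau\le1.1$ at $A=4$, and for $\tau\le1.25$ at $A=10$. This includes the optimal forgetting time found in [4], and a range in which every retrieval state is predicted to be chaotic.

Throughout,
$$\Lambda=\log K,\qquad T_K=\sqrt{K/\Lambda},\qquad T=LT_K,$$
where $L$ is any sufficiently large constant. Positive constants $c,C$ do not depend on $K$ or $N$, and $\asymp$ means equality up to such constants. Estimates on random quantities hold with probability tending to one, uniformly over the times and ages considered.

## III. Dynamic mean field theory

### A. Formalism

For rate units let $y_j(t)=\int_0^te^{-(t-r)}\phi(h_j(r))\,dr$. For binary units let $y_j=x_j$ and $\sigma=0$. Put
$$\Delta(t,t')=\frac{g^2}N\sum_jy_j(t)y_j(t')+\frac{\sigma^2}2\big(e^{-|t-t'|}-e^{-t-t'}\big),\qquad\Delta(t)=\Delta(t,t).\tag{6}$$
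Then $0\le\Delta(t)\le g^2+o(1)$, and $\Delta(t)=g^2$ for binary units. For a fresh sequence $\eta$ of independent uniform signs, define
$$F_\mu(u,\Delta)=\mathbb E\big[\eta_\mu\,\phi(u\cdot\eta+\sqrt\Delta Z)\big].$$

**Proposition 1.** *For each of the three dynamics, $\|u(t)\|\le C(A,\tau)$. Outside a subset of $[0,T]$ of measure at most $K^{-5}$,*
$$|m_\mu(t)-F_\mu(u(t),\Delta(t))|\le C\Lambda/K\qquad\text{for all }\mu\le K^2.\tag{7}$$
*For rate units, outside a subset of $[0,T]^2$ of measure at most $K^{-5}$,*
$$\frac1N\sum_i\phi(h_i(t))\phi(h_i(t'))=\mathbb E\big[\phi(u(t)\cdot\eta+\zeta(t))\,\phi(u(t')\cdot\eta+\zeta(t'))\big]+o(1),\tag{8}$$
*where $\zeta$ is a centered Gaussian process with covariance (6), independent of $\eta$.*

The proof is in Appendix A. The size of the error matters, because the competition below is decided by differences in drift of order $K^{-3/4}$, up to logarithms.

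Replacing $m_\mu$ by $F_\mu$ at the exceptional times moves $u$ by $O(K^{-5})$, which affects none of our statements. Also, $F_\mu$ is Lipschitz in $u$, and $w_\mu$ is exponentially small for $\mu>K^2$. We may therefore assume that, for all $\mu$ and almost all $t\le T$,
$$\dot u_\mu=-u_\mu+Aw_\mu F_\mu(u,\Delta(t))+e_\mu,\qquad|e_\mu|\le\vartheta\sqrt{w_\mu},\qquad\vartheta=C\Lambda/K.\tag{9}$$

For binary units, Bessel's inequality gives $\|F\|\le\chi(g^2)\|u\|$. If $A\chi(g^2)<1$, all amplitudes therefore decay. Condition (5) thus describes their whole retrieval phase, apart from its boundary.

### B. Expansion in one amplitude

Define
$$\alpha(t)=A\,\mathbb E\phi'(u\cdot\eta+\sqrt\Delta Z)\in[c,A],\qquad b(t)=-\tfrac A3\,\mathbb E\phi'''(u\cdot\eta+\sqrt\Delta Z).$$
In a retrieval state, $\alpha=1$ is the instability line of [4].

Fix $\mu$, and let $f(x)=\mathbb E\phi(x+R)$ with $R=\sum_{\mu'\ne\mu}u_{\mu'}\eta_{\mu'}+\sqrt\Delta Z$. Since $R$ is symmetric, $f$ is odd. Hence $F_\mu=f(u_\mu)$, $\alpha=Af'(u_\mu)$ and $b=-Af'''(u_\mu)/3$. Taylor's formula gives
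$$AF_\mu=(\alpha+\beta_\mu u_\mu^2)u_\mu,\qquad\beta_\mu=b+O(u_\mu^2).\tag{10}$$
We also have the global bounds
$$|F_\mu|\le\tanh|u_\mu|,\qquad 0\le\frac{AF_\mu}{u_\mu}\le\alpha\,\frac{\sinh2u_\mu}{2u_\mu}.\tag{11}$$
The first follows from $f(x)=\mathbb E[\sinh2x/(\cosh2x+\cosh2R)]$. For the second, note that
$$f'(x)\cosh^2x=\mathbb E(\cosh R+\tanh x\,\sinh R)^{-2}$$
is even and convex in $\tanh x$, and so increases with $|x|$. Integrating $f'(y)\le f'(x)\cosh^2x/\cosh^2y$ over $0\le y\le x$ gives the claim.

Replacing the signs $\eta_\mu$ one at a time by Gaussians changes the expectation of a smooth function by $O(\sum u_\mu^4)$. With $v=\|u\|^2+\Delta$, this yields
$$\alpha=A\chi(v)+O(\|u\|_\infty^2),\qquad b=\tfrac{2A}3|\chi'(v)|+O(\|u\|_\infty^2).\tag{12}$$
By (5) and (12), there are $r_0,c_0>0$ such that
$$\alpha\ge1+2c_0\quad\text{whenever }\|u\|\le r_0.\tag{13}$$

### C. Stability of memory states

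**Lemma 2.** *For each $a_0>0$ there is $s_0>0$ with the following property. Suppose that $\mu\le s_0K$, that $|u_\mu(t')|\ge a_0$, and that all other amplitudes at time $t'$ are uniformly $o(1)$. Then on $[t',T]$ we have $|u_\mu|\ge c$, and the vector $u^\flat$ of the other amplitudes satisfies $\|u^\flat(t)\|\le Ce^{-c(t-t')}+o(1)$.*

*Proof.* Suppose that $|u_\mu|\ge c_1$ and that $\|u^\flat\|_\infty$ is below a small constant depending on $c_1$. Gaussian replacement makes $f$ close in $C^1$ to a Gaussian smoothing of $\tanh$, which is strictly concave on $(0,\infty)$. Hence $AF_\mu/u_\mu\ge\alpha+4c$, for some $c$ depending on $c_1$. For small $s_0$, the logarithmic growth rate of $|u_\mu|$ is then at least $\alpha-1+2c$.

By (10), every other amplitude grows at rate at most $\alpha-1+c$, up to errors of total norm $O(\Lambda/\sqrt K)$. Both ratios $q=\|u^\flat\|/|u_\mu|$ and $q=\|u^\flat\|_\infty/|u_\mu|$ therefore satisfy $\dot q\le-cq+o(1)$. The first stays below $C/a_0$, and the second stays $o(1)$.

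If $|u_\mu|\le c_2:=r_0/(1+C/a_0)$, then $\|u\|\le r_0$, and $|u_\mu|$ increases by (13). With $c_1=\frac12\min(a_0,c_2)$, the two suppositions can never cease to hold. ∎

Applied at $t'=0$, the lemma shows that order $K$ memories are recalled when they are cued.

## IV. Dynamics after a failed recall

### A. Aging and false recall

We say that the cue *fails* if there is a constant $t_0$ such that, with probability tending to one, $|u_\nu(t)|\le\delta\|u(t)\|$ for some $t\le t_0$. Here $\delta=\delta(A,\tau,s)>0$ is a small constant fixed in Lemma 6. Let $\hat t$ be the first time at which a memory other than $\nu$ reaches $|u_\mu|=\delta_0$, and let $\hat\mu$ be that memory. The threshold $\delta_0>0$ is any sufficiently small constant.

**Theorem 3.** *Assume (5), and suppose that the cue fails. The following hold for each of the three dynamics.*

*(i) Let $t_K\to\infty$ and $\gamma<1$. For $t_K\le t,t'\le\gamma\hat t$, we have $\|u(t)\|\ge c$, $\|u(t)\|_\infty=o(1)$, and*
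$$\frac{u(t)\cdot u(t')}{\|u(t)\|\,\|u(t')\|}=\frac{2\sqrt{tt'}}{t+t'}+o(1),\qquad\frac1t\int_0^t\alpha=1+o(1).\tag{14}$$

*(ii) We have $\hat t\asymp T_K$. Both $\hat\mu/T_K$ and $T_K/\hat\mu$ are bounded in probability. In particular, the probability that $\hat\mu$ is the most recent memory tends to zero.*

*(iii) At time $\hat t$, all amplitudes are $o(1)$ except that of $\hat\mu$ and that of at most one rival. With probability bounded away from zero there is no rival. In that case $\hat\mu$ is recalled on $[\gamma\hat t,T]$ for every $\gamma>1$.*

The next theorem removes the rival and gives the constants.

**Theorem 4.** *Assume (5), and suppose that the cue fails. For binary units, put $\Delta_*=g^2$. For rate units, assume also that $\tau\le\min\{1/A,\;v_*/2A^2\}$, and put $\Delta_*=g^2\,\mathbb E\phi^2(\sqrt{v_*}Z)$. Let*
$$\lambda=2A|\chi'(v_*)|(v_*-\Delta_*),\qquad\bar\mu=\sqrt{\frac{3\tau\lambda}2\,\frac K{\log K}}.$$
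*With probability tending to one,*
$$\hat t=(1+o(1))\sqrt{\frac{3\tau}{2\lambda}\,\frac K{\log K}},\qquad\hat\mu=\arg\max_\mu\Big(\frac{\xi_\mu^2}2-\frac\mu{\bar\mu}\Big),\tag{15}$$
*and $\hat\mu$ is recalled on $[\gamma\hat t,T]$ for every fixed $\gamma>1$. The ratio $\hat\mu/\bar\mu$ converges in law to an exponential variable of mean one.*

Take $a=0$, so that the direction of the cue is uniform in the span of the blurring patterns. The memories of age at most $x\bar\mu$ then attract a fraction $1-e^{-x}$ of the cues, and spurious states attract a vanishing fraction. Although order $K$ memories are stable, almost all of this space belongs to order $\sqrt{K/\log K}$ of them.

The proof shows that Theorem 4 holds for all rate networks satisfying (5) in which $\Delta(t)$ settles to a constant $\Delta_*$ during the aging phase. Such stationarity is usually assumed in DMFT. We prove it only in the stated range.

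**Proposition 5.** *Assume (5). The cue fails if $a\le\delta\varepsilon/2$. It also fails, for every $a$ and $\varepsilon$, if*
$$s>\tau\log\frac{\sqrt{A(A-1)}}{\operatorname{arccosh}\sqrt A}.\tag{16}$$

As $\tau\to0$ with $s/\tau$ fixed, the boundary (16) is the instability line of [4].

### B. The aging phase

Let $\Theta(t)=\int_0^t\alpha$, so that $ct\le\Theta\le At$. Define
$$G_\mu=\frac\varepsilon{\sqrt K}e^{w_\mu\Theta-t},\qquad\bar u_\mu=\xi_\mu G_\mu,\qquad\rho^2=\frac{\tau KG_0^2}{2(\Theta+\Theta_0)}.$$
For $\mu\ne\nu$, $\bar u_\mu$ solves (9)–(10) with the cubic and error terms removed. Choose the constant $\Theta_0\ge1$ so large that
$$\frac1{2\Theta_0}\le\frac{1-w_\nu}3,\qquad(1+2c_0)\Big(1-\frac1{2\Theta_0}\Big)\ge1+c_0.$$
Differentiation gives
$$\frac{\dot\rho}\rho=\alpha-1-\frac\alpha{2(\Theta+\Theta_0)}.\tag{17}$$

With $\Psi(x)=\sum_\mu\xi_\mu^2e^{-2(1-w_\mu)x}$, we have
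$$\bar u(t)\cdot\bar u(t')=G_0(t)G_0(t')\,\Psi\big(\tfrac12\Theta(t)+\tfrac12\Theta(t')\big).\tag{18}$$
The law of large numbers gives $\sum_{\mu<k}\xi_\mu^2\sim k$ uniformly for $K^{1/4}\le k\le K$. Summation by parts then shows, uniformly for $x\le AT$, that
$$\Psi(x)\asymp\frac K{1+x},\qquad\Psi(x)\sim\frac{\tau K}{2x}\quad\text{when }x\to\infty.\tag{19}$$
Hence $\|\bar u\|\asymp\rho$, and $\|\bar u\|\sim\rho$ at large times. We also use $\max_\mu\xi_\mu^2\le3\Lambda$.

Call $\mu$ *young* if $\mu<M:=\sqrt K\Lambda$. A young memory *escapes* when $z_\mu=u_\mu/G_\mu$ first reaches $\pm\Lambda^3$. Let $t_*$ be the smallest of $T$, $\hat t$ and the time of the third escape. Let $u^\circ$ be $u$ with the coordinate $\nu$ and the escaped coordinates set to zero.

**Lemma 6.** *If the cue fails, then on $[0,t_*]$*
$$\rho\asymp1,\qquad\|u^\circ-\bar u\|=o(1),\qquad\|u^\circ\|_\infty\le K^{-1/4+o(1)},\qquad|u_\nu|\le Ce^{-ct}+o(1).$$
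*The constants do not depend on $L$.*

*Proof.* We work on an initial interval on which $c_1\le\rho\le C_1$. We will improve these bounds to constants that do not depend on $c_1$ or $C_1$, and the lemma then follows by continuity. On this interval,
$$G_0^2\asymp\frac{1+t}K,\qquad\Theta=t+O(\log(2+t)),\tag{20}$$
and for $t'\le t$,
$$\frac{G_\mu(t)}{G_\mu(t')}\le C\sqrt{\frac{1+t}{1+t'}}\;e^{-c(1-w_\mu)(t-t')}.$$
Let $\mu\ne\nu$ and $Q_\mu=\int_0^tu_\mu^2$. As long as $Q_\mu\le1$, variation of constants in (9)–(10) gives
$$|u_\mu-\bar u_\mu|\le CQ_\mu|\bar u_\mu|+d_\mu,\qquad d_\mu=C\vartheta\sqrt{w_\mu}\,\min\Big\{1+t,\frac1{1-w_\mu}\Big\}.\tag{21}$$
Here $\sum_\mu d_\mu^2\le C\vartheta^2K(1+t)=o(1)$, and $\int_0^td_\mu^2\le C\vartheta^2T^3=o(1)$.

If $\mu\ge M$, then $\int\bar u_\mu^2\le C\Lambda K/M^2=o(1)$. If $|\xi_\mu|\le\Lambda^{1/4}$, then $\int\bar u_\mu^2\le C\Lambda^{1/2}T^2/K=o(1)$. In both cases (21) keeps $Q_\mu=o(1)$, so these coordinates contribute $o(1)$ to $\|u^\circ-\bar u\|$.

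At most $Me^{-\sqrt\Lambda/3}$ young memories have $|\xi_\mu|>\Lambda^{1/4}$. Each contributes at most $C\Lambda^6T/K$ to the squared distance, so their total is also $o(1)$. These estimates give the bound on $\|u^\circ\|_\infty$ as well. Since $\|u\|\le C$, they imply $\rho\le C$.

On a bounded time interval, $\rho\asymp1$ follows directly from (17), and $Q_\mu=o(1)$ for every $\mu\ne\nu$. There the estimates above need no assumption on the cue, and nothing escapes.

By (11) and (17), the ratio $q=|u_\nu|/\rho$ satisfies
$$\dot q\le\alpha\Big(w_\nu\frac{\sinh2u_\nu}{2u_\nu}-1+\frac1{2(\Theta+\Theta_0)}\Big)q+o(1).\tag{22}$$
Since $|u_\nu|\le Cq$, there is $q_0=q_0(A,\tau,s)\le1$ such that $\dot q\le-cq+o(1)$ whenever $q\le q_0$. On bounded intervals, $\|u\|\le|u_\nu|+C\rho+o(1)$. We fix $\delta$ so small that $|u_\nu|\le\delta\|u\|$ then implies $q\le q_0$. This proves the decay of $u_\nu$.

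Finally, $\rho\ge\rho(0)e^{-t_0}$ up to time $t_0$. Afterwards, $\|u\|\le C\rho+3\delta_0+o(1)$. Take $\delta_0\le r_0/6$. By (13) and (17), $\rho$ then increases whenever it is below a fixed positive constant. ∎

*Proof of Proposition 5.* The first claim holds at $t=0$, since $\|u(0)\|\ge\varepsilon-o(1)$.

For the second, let $w=e^{-s/\tau}$, and let $x_0\ge0$ be the largest solution of $x=Aw\tanh x$. By (11), $|u_\nu|$ falls below any given number larger than $x_0$ in bounded time. The quantity $w\sinh(2x_0)/(2x_0)$ equals $w$ if $x_0=0$, and $\cosh^2(x_0)/A$ otherwise. Under (16) it is less than one.

The bracket in (22) is therefore below a negative constant after a bounded time. So $q$ becomes arbitrarily small in bounded time, while $\|u\|\ge c\rho-o(1)$. ∎

### C. Selection of a memory

*Proof of Theorem 3.* By (12) and Lemma 6, for small $\delta_0$ we have $b\ge c$ and $\beta_\mu\ge c$ on $[C,t_*]$. Define
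$$I_\mu(t)=2\int_0^tb\,G_\mu^2 .$$
Then $-C/K\le I_\mu\le I_0+C/K$, and $I_0(t)\asymp t^2/K$ for large $t\le t_*$.

**The first escape.** Let $\mu$ be young and not yet escaped. Then $u_\mu^2$ and $1-w_\mu$ are at most $K^{-1/2+o(1)}$, and $G_\mu\ge K^{-o(1)}G_0$. Equations (9), (10) and (20) give
$$\dot z_\mu=bG_\mu^2z_\mu^3+E_\mu,\qquad\int_0^t|E_\mu|\le K^{-1/4+o(1)}.$$
The derivative of $z_\mu(1+z_\mu^2I_\mu)^{-1/2}$ is $E_\mu(1+z_\mu^2I_\mu)^{-3/2}$, and $1+z_\mu^2I_\mu\ge1/2$. Integrating and squaring, we obtain
$$\frac{z_\mu^2}{1+z_\mu^2I_\mu}=\xi_\mu^2+O(K^{-1/6}),\qquad\frac1{1+z_\mu^2I_\mu}=1-\xi_\mu^2I_\mu+O(K^{-1/6}).\tag{23}$$
The second identity is the first multiplied by $I_\mu$. At an escape, $z_\mu^2=\Lambda^6$, so the first identity forces $1+z_\mu^2I_\mu\ge\Lambda^5/4$. Consequently,
$$\xi_\mu^2I_\mu\le1+O(K^{-1/6})\ \text{ up to the escape},\qquad\xi_\mu^2I_\mu=1-O(\Lambda^{-5})\ \text{ at the escape}.\tag{24}$$

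Let $t_1$ be the first escape time. Lemma 6 shows that $t_*\ge\min(t_1,T)$. The maxima of $\xi_\mu^2$ over $\mu<T_K$ and over $\mu<M$ are both $(1+o(1))\Lambda$. For $\mu<T_K$ we have $G_\mu\sim G_0$.

The first part of (24) thus gives $I_0\le(1+o(1))/\Lambda$ up to time $\min(t_1,T)$. Hence $\min(t_1,T)\le CT_K$, with $C$ independent of $L$. We take $L>2C$. The second part of (24) then gives
$$I_0(t_1)\sim1/\Lambda,\qquad t_1\asymp T_K.\tag{25}$$

**The contenders.** Define
$$\mathcal W=\{\mu<M:\ \xi_\mu^2I_\mu(t_1)\ge1-\Lambda^{-2}\}.$$
This set contains the first memory to escape.

Choose $\ell_K\sim\Lambda/2$ with $\mathbb P(Z^2/2>\ell_K)=1/T_K$, and put
$$X_\mu=\mu/T_K,\qquad Y_\mu=\xi_\mu^2/2-\ell_K .$$
We have $T_K\,\mathbb P(Y_\mu>y)\to e^{-y}$. For $y\ge-y_0$, this quantity is at most $C(y_0)e^{-y}$. By the classical theory of extremes [6], the points $(X_\mu,Y_\mu)$ converge to a Poisson process of intensity $dx\,e^{-y}dy$ on $[0,\infty)\times\mathbb R$.

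Let $\pi(dt)=2bG_0^2\,dt/I_0(t_1)$ on $[0,t_1]$. It has total mass one, its negative part has mass $O(\Lambda/K)$, and its density is $\asymp t/T_K^2$ for $t\ge C$. Put
$$\theta=\frac1{\tau T_K}\int t\,\pi(dt)\in[c,C],\qquad P_\mu=1-\frac{I_\mu(t_1)}{I_0(t_1)}=\int\big(1-e^{-2(1-w_\mu)\Theta}\big)d\pi .$$
By (20),
$$P_\mu=\frac{2\theta X_\mu}\Lambda+O(\Lambda^{-2})\ \text{ for bounded }X_\mu,\qquad P_\mu\ge c\min\Big\{1,\frac{X_\mu}\Lambda\Big\}-O\Big(\frac\Lambda K\Big)\ \text{ for }\mu<M.\tag{26}$$

Consider the score
$$H_\mu=Y_\mu-\frac{\xi_\mu^2P_\mu}2=\frac{\xi_\mu^2I_\mu(t_1)}{2I_0(t_1)}-\ell_K .$$
By (24) and (25), members of $\mathcal W$ maximize it among young memories, up to $O(1/\Lambda)$. They also have $\xi_\mu^2\ge(1-o(1))\Lambda$.

The points with $X_\mu\le1$ show that the maximal score is bounded below in probability. So for large $y_0$, with probability close to one, every member of $\mathcal W$ satisfies $Y_\mu\ge c\min\{\Lambda,X_\mu\}-y_0$. The expected number of young memories that satisfy this inequality and have $X_\mu>x_0$ is at most
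$$C(y_0)\big(e^{-cx_0}+\Lambda^{3/2}K^{-c}\big).$$
With probability arbitrarily close to one, the points of $\mathcal W$ therefore lie in a fixed compact box. In that box, (26) gives
$$H_\mu=Y_\mu-\theta X_\mu+o(1).\tag{27}$$

Almost surely, the Poisson process has finitely many points in the box, none with $X=0$, and no three on a line. Thus $|\mathcal W|\le2$ with probability tending to one, however $\theta$ depends on the cue. For $\mu\in\mathcal W$, both $X_\mu$ and $1/X_\mu$ are bounded in probability. With positive limiting probability, a single point beats all others by a fixed margin for every $\theta\in[c,C]$, and then $|\mathcal W|=1$.

**Emergence.** Between $t_1$ and $\min\{t_*,\,t_1+T_K\Lambda^{-3}\}$, each $\xi_\mu^2I_\mu$ increases by $O(\Lambda^{-3})$. By (24), only members of $\mathcal W$ can escape in this interval. There is thus no third escape in it.

The first escaped memory has $G_\mu^2\asymp T_K/K$ and $|z_\mu(t_1)|=\Lambda^3$. Until $t_*$, it obeys
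$$\frac{d|z_\mu|}{dt}\ge c\,\frac{T_K}K|z_\mu|^3-K^{-3/4+o(1)}.$$
This inequality forces divergence within a time $CT_K\Lambda^{-5}$. Hence $t_*=\hat t=t_1+o(T_K)$. Only an escaped memory can reach $\delta_0$, so $\hat\mu\in\mathcal W$.

This proves (ii). Part (iii) follows from Lemma 6 and, when $|\mathcal W|=1$, from Lemma 2 with $a_0=\delta_0$. At the times in (i) nothing has escaped, so $\|u-\bar u\|=o(1)$. Part (i) now follows from (18), (19) and (20). ∎

### D. Limit law

*Proof of Theorem 4.* For every $t_K\to\infty$, we have $\Delta(t)=\Delta_*+o(1)$ on $[t_K,t_1]$. This is immediate for binary units and is proved in Appendix B for rate units. On such intervals, (12), (17) and Lemma 6 give
$$\dot\rho/\rho=A\chi(\rho^2+\Delta_*)-1+o(1).$$
Since $\chi'<0$ and $\rho\asymp1$, we obtain $\rho^2\to v_*-\Delta_*$ and $b\rho^2\to\lambda/3$. Therefore $2bG_0^2\sim4\lambda t/(3\tau K)$, and
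$$I_0(t_1)\sim\frac{2\lambda t_1^2}{3\tau K},\qquad\int t\,\pi(dt)\sim\frac23t_1 .$$
Together with (25), these give the formula for $\hat t$. They also show that $\theta$ converges to $\theta_*=\sqrt{2/(3\tau\lambda)}=T_K/\bar\mu$.

Under $(X,Y)\mapsto(X,Y-\theta_*X)$, the limiting process becomes Poisson with intensity $e^{-\theta_*x}dx\,e^{-y}dy$. Its highest point is unique, and the abscissa of that point is exponential with mean $1/\theta_*$.

The union bound used above also confines the maximizer in (15) to a compact box. By (27), with probability tending to one, $\mathcal W$ consists of this maximizer alone. Lemma 2 shows that it is then recalled. ∎

## V. Discussion

### A. Relation with other palimpsest networks

Earlier theories of forgetting ask whether the retrieval state of a given age exists [2,3], or whether it is stable [4,5]. Our results describe the dynamics that connects these states. They add a long-lived phase that is neither a retrieval state nor the background state, because each overlap vanishes while their total weight does not.

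The results are compatible with the simulations of [4]. At $K\approx28$ the scale $T_K$ is about three. Moreover, an unblurred cue seeds the instability only at order $N^{-1/2}$. Heuristically, such a seed needs a time of order $\log N\asymp K$ to grow, which leaves only the newest memories in contention.

### B. Relation with aging in disordered systems

Aging by concentration at a spectral edge is known from the spherical spin glass [7,8], whose zero-temperature correlation is the power $3/2$ of the one in (14). We borrow that mechanism. Here the radius is set by the neuronal nonlinearity and not by a constraint, and the same nonlinearity ends the aging.

Random asymmetry usually suppresses aging [9,10], although some nonreciprocal models retain it [11]. In our network almost no connection is reciprocated. The slow dynamics comes from the symmetric mean of the connectivity, and it survives the fluctuations caused by the asymmetry.

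Selection of one direction through its initial overlap has been studied in tensor estimation with a fixed number of signals [12]. Here the number of competitors diverges. The balance between Gaussian extremes and forgetting produces the scale $T_K$ and the exponential law.

### C. Network sparsity

Mean field equations for diluted networks are classically justified by the absence of short loops [13,14]. Appendix A uses a different argument at polynomial connectivity: a little noise makes the outputs of a small group of neurons statistically invisible. It combines the averaging of Girsanov densities over disorder, as in [15], with the second moment method of detection theory [16]. We do not expect the exponent $1/7$ to be optimal.

Three questions remain open. We have not treated seeds of size $N^{-1/2}$, which include unblurred cues and uniformly random initial states. We do not control times beyond a constant multiple of $T_K$. For rate units outside the range of Theorem 4, the exact law is conditional on the settling of $\Delta(t)$, whereas Theorem 3 is unconditional.

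### D. Experimental predictions

In this model, a failed recall produces population activity that drifts ever more slowly, with correlations that depend on the ratio of times since the cue. The eventual error is a delayed intrusion of another stored item. Under Theorem 4, the ages of the intruding items are exponentially distributed, and
$$\bar\mu\,\hat t\sim\frac{3\tau K}{2\log K}.$$
This relation depends on neither the gain nor the type of neuron. It links the age of intrusions and their latency to the synaptic decay time $\tau K$.

## Appendix A: Proof of Proposition 1

Let $\mathcal S$ be the first $n=K^2$ neurons, let $\mathcal O$ be the others, and put $p=K/N$. We compute the statistics of $\mathcal S$ after cutting its outputs, and then show that the cut is harmless.

**Near orthogonality.** For a set $I$ of one, two or three ages, write $w_I=\prod_{\mu\in I}w_\mu$ and $\eta_j^I=\prod_{\mu\in I}\eta_j^\mu$. The Gram matrix of the vectors $w_I\eta^I/\sqrt N$ has diagonal entries at most one. Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $(\sum_Iw_I^2)^2/N=O(K^6/N)=o(1)$. Hence
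$$\sum_Iw_I^2\Big(\frac1N\sum_j\eta_j^If_j\Big)^2\le2\qquad\text{for all }f\in[-1,1]^N.\tag{A1}$$
With (4), this gives $\|u\|\le\|u(0)\|+\sqrt2A$. Below we use (A1) only for $f$ supported on $\mathcal O$, which is a condition on the patterns in $\mathcal O$ alone.

**The cut network.** Set $c_{kj}=0$ for all $j\in\mathcal S$, and condition on the cue and on everything in $\mathcal O$. The neurons of $\mathcal S$ are then independent and identically distributed. One of them, with pattern entries $\eta$, connections $c_j$ and weights $J_j$, has input
$$h(t)=u^{\mathcal O}(t)\cdot\eta+\sum_{j\in\mathcal O}(c_j-p)J_jy_j(t)+\sigma\int_0^te^{-(t-r)}dB(r),$$
where
$$u_\mu^{\mathcal O}(t)=e^{-t}u_\mu(0)+\frac{Aw_\mu}N\sum_{j\in\mathcal O}\eta_j^\mu y_j(t).$$
Let $\Delta^{\mathcal O}$ be (6) with the sum restricted to $\mathcal O$. Put $\kappa_r=p\sum_{j\in\mathcal O}(J_jy_j)^r$.

For signs $\omega_\mu$, and with $W=\sum w_\mu^2=\tau K/2+O(1)$,
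$$\Big(\sum w_\mu\omega_\mu\Big)^2=W+2\sum_{|I|=2}w_I\omega^I,$$
$$\Big(\sum w_\mu\omega_\mu\Big)^3=\sum_\mu(3W-2w_\mu^2)w_\mu\omega_\mu+6\sum_{|I|=3}w_I\omega^I .$$
Take $\omega_\mu=\eta_\mu\eta_j^\mu$. The products $\eta^I$ are orthonormal, so (A1) with $f=y^2$ and $f=y^3$ bounds $\kappa_2$ and $\kappa_3$ in $L^2(\eta)$. Khintchine's inequality bounds $\kappa_4$. We obtain
$$\mathbb E_\eta\Big[\Big|\kappa_2-\frac{g^2}N\sum_{j\in\mathcal O}y_j^2\Big|+|\kappa_3|+\kappa_4\Big]\le\frac CK.\tag{A2}$$

Given $\eta$, the centered synaptic sum has log-characteristic function
$$-\tfrac12k^2\kappa_2-\tfrac i6k^3\kappa_3+O(k^4\kappa_4+pk^2\kappa_2).$$
The exponential is 1-Lipschitz on the left half-plane. By (A2), the characteristic function of $h-u^{\mathcal O}\cdot\eta$ thus differs from $e^{-k^2\Delta^{\mathcal O}/2}$ by at most $C(k^2+k^4)/K$, in mean absolute value over $\eta$. Since
$$\tanh x=\int_0^\infty\frac{\sin kx}{\sinh(\pi k/2)}\,dk,$$
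we conclude that $\mathbb E[\eta_\mu\phi(h(t))]=F_\mu(u^{\mathcal O},\Delta^{\mathcal O})+O(1/K)$.

The same estimate applies to linear combinations of $y_j(t)$ and $y_j(t')$. It gives a uniform two-time central limit theorem, and hence the analogue of (8) for $\mathbb E[\phi(h(t))\phi(h(t'))]$.

By Hoeffding's inequality [17], an average over $\mathcal S$ of variables in $[-1,1]$ deviates from its conditional mean by more than $\Lambda/K$ with probability at most $2e^{-\Lambda^2/2}$. Sum this bound over $\mu\le K^2$ and integrate it over times. This proves (7) and (8) in the cut network, with averages over $\mathcal S$ on the left and $u^{\mathcal O},\Delta^{\mathcal O}$ on the right. The exceptional sets have measure $o(K^{-5})$.

**Restoring the outputs: cases (N) and (B).** With probability $1-O(K^6/N)$, there is no connection inside $\mathcal S$, and each neuron of $\mathcal O$ receives at most one connection from $\mathcal S$. Condition on this event. The neurons of $\mathcal O$ then receive such a connection independently, each with probability at most $np$.

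Also condition on the cue, the patterns, and all connections that do not leave $\mathcal S$. By Hoeffding's inequality, we may assume that $J_{\max}^2\le C\log N/K$.

For a configuration $\mathbf c$ of connections leaving $\mathcal S$, let $\mathcal L_{\mathbf c}$ be the density of the trajectories with respect to the cut network. If $r(\mathbf c,\mathbf c')$ neurons receive a connection from $\mathcal S$ in both configurations, then
$$\mathbb E_{\rm cut}[\mathcal L_{\mathbf c}\mathcal L_{\mathbf c'}]\le e^{\Omega\,r(\mathbf c,\mathbf c')},\qquad\Omega=\begin{cases}TJ_{\max}^2/\sigma^2&\text{in case (N)},\\ CTJ_{\max}^2&\text{in case (B)}.\end{cases}$$
In case (N), Girsanov's formula expresses the product as an exponential martingale times the exponential of the integrated product of the two extra drifts, divided by $\sigma^2$.

In case (B), condition on the clocks. At each update, the two likelihood ratios have mean one and differ from one by $O(J_{\max})$. Their product therefore has mean at most $1+CJ_{\max}^2$. Its mean is exactly one unless the updated neuron is among the $r$ shared targets. Averaging over the clocks gives the bound.

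In both cases $\Omega\le C\log N/\sqrt\Lambda=o(\log N)$. The density averaged over $\mathbf c$ has mean one, and its second moment is at most
$$\big(1+(np)^2e^\Omega\big)^N\le\exp(K^6e^\Omega/N)\to1 .$$
The full and cut networks are therefore at vanishing total variation distance, as far as the trajectories and the remaining disorder are concerned. The estimates for $\mathcal S$ carry over.

**Restoring the outputs: case (D).** Let $\Gamma=\max_j\sum_{k\in\mathcal O}c_{kj}|J_{kj}|$. Given the pattern entries of neuron $j$, the summands are independent, and $\mathbb E\exp(\sqrt Kc_{kj}|J_{kj}|)\le1+Cp$. A union bound gives $\Gamma\le C(K+\log N)/\sqrt K$. Hence $e^{\Gamma T}=N^{o(1)}$.

Let $\mathsf G=(c_{kj}|J_{kj}|)_{k,j\in\mathcal O}$ and $\mathsf b_k=\sum_{j\in\mathcal S}c_{kj}|J_{kj}|$. On $\mathcal O$, the difference between the full and cut trajectories is bounded coordinatewise by
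$$\mathsf d=\int_0^Te^{t\mathsf G}\mathsf b\,dt,\qquad\|\mathsf d\|_1\le ne^{\Gamma T}.$$
The vector $\mathsf d$ does not depend on the connections entering $\mathcal S$, and $|J_{ij}|\le C$. Averaging over those connections bounds the total change in the trajectories of $\mathcal S$ by $Cnp(\|\mathsf d\|_1+n)=N^{-1+o(1)}$. The changes in $u^{\mathcal O}$ and $\Delta^{\mathcal O}$ are also $N^{-1+o(1)}$. The estimates again carry over.

**Conclusion.** The neurons of the full network are exchangeable, so $\mathcal S$ is a uniform sample without replacement. Hoeffding's bound remains valid for such samples [17]. We may thus replace averages over $\mathcal S$ by averages over all neurons, with the same errors and exceptional sets of the same size.

We have $|\Delta^{\mathcal O}-\Delta|\le Cn/N$. For rate units, $\|u^{\mathcal O}-u\|\le C\sqrt K\,n/N$. For binary units, the random initial states and the martingale parts of $dx_j=(\phi(h_j)-x_j)dt+d\mathcal M_j$ add a further term to $u^{\mathcal O}-u$. By Doob's inequality, the supremum of its squared norm has mean $O(KT/N)$. All these differences are $o(1/K)$, and $F_\mu$ is Lipschitz in $u$ and $\Delta$. ∎

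## Appendix B: Relaxation of the variance

Consider rate units with $\tau\le\min\{1/A,\,v_*/2A^2\}$, that is, with $g^2\le A/2$ and $g^2\le v_*/4$. Take any times $t_K\le t_1$ tending to infinity, and move the time origin to $t_K$.

The functions $\rho$ and $\Delta$ are bounded and uniformly Lipschitz, up to a vanishing noise term. Along a subsequence, they converge locally uniformly for $t,t'\le0$. Lemma 6, (18) and (19) give $u(t)\cdot u(t')\to\rho(t)\rho(t')$ and $\|u\|_\infty\to0$. By (6), (8), (12) and (17), the limit satisfies
$$\dot\rho=(A\chi(v)-1)\rho,\qquad v=\rho^2+\Delta(t),$$
$$\Delta(t,t')=g^2\int_{-\infty}^t\!\int_{-\infty}^{t'}e^{r-t+r'-t'}\,\mathbb E[\phi(U(r))\phi(U(r'))]\,dr'\,dr .$$
Here $U=\rho Z+\zeta$, where $\zeta$ is a centered Gaussian process with covariance $\Delta$, independent of $Z$. It suffices to show that this limit is constant in time. In that case $v=v_*$ and $\Delta=g^2\mathbb E\phi^2(\sqrt{v_*}Z)$, as required.

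Since $\rho\asymp1$ at all negative times and $0\le\Delta(t)\le g^2$, we have
$$\tfrac34v_*\le v_*-g^2\le\rho^2\le v_*.$$
Otherwise $\rho$ would tend to zero or infinity backward in time.

In $L^2$, the curve $\zeta$ is isometric to $g\int_{-\infty}^te^{r-t}\phi(U(r))\,dr$. It is therefore differentiable, with bounded derivative. Put $D=\sup\|\dot\zeta\|_{L^2}$ and $V=\sup|\dot\rho|$. Differentiating the convolution gives $D\le g\sup\|\phi'(U)\dot U\|_{L^2}$.

The pair $(U,\dot U)$ is Gaussian, and $\phi'(U)^2$ decreases with $U^2$. Regressing $\dot U$ on $U$ therefore gives
$$\mathbb E[\phi'(U)^2\dot U^2]\le\mathbb E\phi'(U)^2\;\mathbb E\dot U^2\le\chi(v)(V^2+D^2).$$
The function $\sqrt v\,\chi(v)$ increases, so $\chi(v)\le\chi(3v_*/4)\le2/(\sqrt3A)$. With $g^2\le A/2$, we obtain
$$D^2\le(V^2+D^2)/\sqrt3 .\tag{B1}$$

The bounded function $\psi=\dot\rho/\rho$ satisfies
$$\dot\psi=-A|\chi'(v)|\,(2\rho^2\psi+\dot\Delta),\qquad|\dot\Delta|\le2gD .$$
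Integrating this stable linear equation from $-\infty$ gives $|\psi|\le gD/\inf\rho^2$. Hence
$$V\le\sqrt{v_*}\,\frac{4gD}{3v_*}\le\frac23D .$$
Substitution in (B1) yields $D^2\le\frac{13}{9\sqrt3}D^2$. Since $13<9\sqrt3$, we conclude that $D=V=0$. ∎
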